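# The First Symmetry Breaking in Generative Diffusion Models: A Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Raya and Ambrogioni (2023) proved that, for $N$ centered data points of norm $r$ in $\mathbb R^D$, the generative dynamics of a diffusion model breaks symmetry no later than the signal level $\theta^*=\big((\sqrt{D^2+r^4}-r^2)/D\big)^{1/2}$. Their argument and the later spectral criteria test the stability of the central fixed point, so they miss fixed points that are born elsewhere. We determine how long the central fixed point can remain the only one. The answer is the same formula with $D$ replaced by $\min\{D,2\log N\}$. This bound holds for every centered normalized dataset, and it is asymptotically attained whatever the relative growth of $N$ and $D$. The main step is a construction that couples many copies of an arbitrary dataset and removes all of their metastable states and saddles, at an arbitrarily small relative cost in dimension, entropy and norm.

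## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) generate a sample by running a noising process backwards. The sample starts in a potential with a single well and ends in one with many. Raya and Ambrogioni (2023) described the passage between the two as a spontaneous symmetry breaking. For any centered dataset on a sphere, they bounded the time at which the origin turns unstable, using the trace of the Hessian. They noted that this does not identify the *first* symmetry breaking. Replacing the trace by the top eigenvalue of the data covariance gives the exact time of the instability (Biroli et al., 2024; Bozorgnia, 2026), but this is still a test at a single point.

Statistical physics suggests why a local test can be late. In an Ising magnet, the ordered states grow out of the disordered one at the moment it turns unstable. Freezing is different: ice becomes the favored state while the supercooled liquid is still locally stable. A transition of this second kind has three thresholds. New states appear, they become dominant, and finally the symmetric state loses its stability. The first threshold is the hardest to control, because showing that it has not been reached means excluding critical points everywhere.

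In this paper, we find the latest possible position of the first threshold. Put
$$K=\min\{D,\,2\log N\},\qquad \theta^\sharp=\sqrt{\frac{\sqrt{K^2+r^4}-r^2}{K}}. \tag{1}$$
Under the hypotheses of Raya and Ambrogioni, every global minimum of the potential is away from the origin once $\theta>\theta^\sharp$. Conversely, for large $K$, we construct datasets that have no non-central fixed point of any kind before $(1-o(1))\theta^\sharp$. For $N=2\cdot10^5$ and $r^2=D=12288$, the earlier bound is $\theta^*\approx0.644$, while $\theta^\sharp\approx0.032$.

The upper bound follows from a short and standard variational argument. Our main contribution is the matching construction, which shows that neither constant in $K$ can be lowered, even if saddles and metastable minima count as the onset of symmetry breaking.

## 2 Preliminaries

**Notation.** A dataset is a finite list $y_1,\dots,y_N\in\mathbb R^D$, identified with a uniformly chosen entry $Y$. It is *centered* if $\mathbb EY=0$ and *normalized* if $|y_j|=r>0$ for all $j$. Logarithms are natural. For a centered dataset we write
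$$\Lambda(h)=\Lambda_Y(h)=\log\mathbb E\,e^{h\cdot Y},\qquad \sigma^2=\sup_{h\ne0}\frac{2\Lambda(h)}{|h|^2},$$
and $\lambda_1$ for the largest eigenvalue of $\mathbb E\,YY^{\mathsf T}$. The function $\Lambda$ is convex and, by Jensen's inequality, nonnegative. The number $\sigma^2$ is the sub-Gaussian constant of the data.

**Variance-preserving diffusion.** The forward process is $dY_s=-\frac12\beta(s)Y_s\,ds+\sqrt{\beta(s)}\,d\hat W_s$, with $Y_0=Y$. Its density $p(\cdot,s)$ is the average of the Gaussians $\mathcal N(\theta y_j,(1-\theta^2)I)$, where $\theta=\exp(-\frac12\int_0^s\beta)$ is the signal level. With the exact score, generation follows
$$dX_t=-\nabla u(X_t,T-t)\,dt+\sqrt{\beta(T-t)}\,dW_t,\qquad u(x,s)=-\beta(s)\Big(\log p(x,s)+\tfrac14|x|^2\Big).$$
The level $\theta$ increases towards $1$ during generation. A *fixed point* is a zero of $\nabla u(\cdot,s)$.

## 3 Theoretical analysis

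Consider a centered normalized dataset, and introduce a field and a coupling,
$$h=\frac{\theta x}{1-\theta^2},\qquad J=\frac{2\theta^2}{1-\theta^4}.$$
Expanding the squares in $p$ shows that, up to a term independent of $x$,
$$u=\beta\,V_J(h),\qquad V_J(h)=\frac{|h|^2}{2J}-\Lambda(h). \tag{2}$$
The fixed points therefore solve the self-consistency equation
$$h=J\,\nabla\Lambda(h). \tag{3}$$
Here $\nabla\Lambda(h)=\mathbb E[Y_0\mid Y_s=x]$ is the denoised estimate.

The coupling increases with $\theta$, and $\theta^2=J/(1+\sqrt{1+J^2})$. The levels $\theta^*$ and $\theta^\sharp$ correspond to $J=D/r^2$ and $J=K/r^2$. The three thresholds are:

- the *birth* threshold $J_b$, the infimum of the $J$ for which (3) has a nonzero solution;
- the *global* threshold $J_g$, the infimum of the $J$ for which the origin is not a global minimum of $V_J$;
- the *central instability* $J_c=1/\lambda_1$, at which $\nabla^2V_J(0)=J^{-1}I-\mathbb E\,YY^{\mathsf T}$ stops being positive definite.

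The phase with a single fixed point ends at $J_b$. If the orthogonal symmetries of the data fix no nonzero vector, every nonzero solution of (3) breaks some of them.

### 3.1 Spontaneous symmetry breaking in the cross-polytope

We begin with the $N=2D$ signed coordinate vectors, for which $r=1$. The covariance is $I/D$, so $J_c=D$ and the origin stays stable all the way to $\theta^*$. In particular, $\theta^*$ cannot be improved as a bound on the central instability.

Along a coordinate axis, however, (3) reads
$$\frac{|h|}{J}=\frac{\sinh |h|}{D-1+\cosh |h|}. \tag{4}$$
At $|h|=\log D+\log\log D$ the right-hand side tends to $1$, so there are already non-central fixed points at $J\approx\log D$. Supplemental section A.4 shows that, as $D\to\infty$,
$$J_b\sim\log N,\qquad J_g\sim2\log N,\qquad J_c=N/2. \tag{5}$$
The local criterion is thus exponentially too large. The example also shows that $J_g$ can reach $2\log N$ while fixed points appear at half that value.

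### 3.2 The first symmetry breaking for arbitrary normalized datasets

The elementary relations between the thresholds are as follows.

**Lemma 1.** *Every centered normalized dataset satisfies*
$$\tfrac12J_g\le J_b\le J_g=\frac1{\sigma^2}\le\min\Big\{\frac1{\lambda_1},\frac{2\log N}{r^2}\Big\}\le\frac K{r^2}.$$

The factor $\frac12$ is optimal by (5). Knowledge of the sub-Gaussian constant therefore leaves $J_b$ undetermined by a factor of two. Our main theorem identifies the extremal value of $J_b$ itself.

**Theorem 2.** *Let $K=\min\{D,2\log N\}$.*

*(a) For every centered dataset of at most $N$ points of norm $r$ in $\mathbb R^D$ and every $\theta>\theta^\sharp$, the potential attains its global minimum, and only away from the origin. In particular, $J_b\le K/r^2$.*

*(b) For every $\delta\in(0,1)$ there is a $K_0$ with the following property. Whenever $K\ge K_0$ and $r>0$, some centered dataset of at most $N$ distinct points of norm $r$ in $\mathbb R^D$ has*
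$$J_b=J_g=J_c\ge(1-\delta)\frac K{r^2}.$$
*Its only fixed point for $J\le J_c$ is the origin, which then undergoes a supercritical pitchfork bifurcation.*

*Consequently, the supremum of $J_br^2$ over the datasets in (a) is*
$$(1-o(1))\min\{D,\,2\log N\}\qquad\text{as }\min\{D,N\}\to\infty.$$

Since $\theta^2/J$ decreases in $J$, the datasets in (b) have a single fixed point for all $\theta\le\sqrt{1-\delta}\,\theta^\sharp$. The theorem also says that the earlier value $D/r^2$ is asymptotically the correct extremal value of $J_b$ exactly when $\log N\ge(\frac12-o(1))D$. Lemma 1 and part (a) are proved in supplemental section A.1, and part (b) in A.3.

### 3.3 Datasets without early fixed points

The $L$-fold Cartesian power of a dataset multiplies $D$, $\log N$ and $r^2$ by $L$. It leaves $J_b$ and $J_g$ unchanged, so it keeps any gap between them. The next theorem closes that gap with almost the same resources.

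**Theorem 3.** *Let $\xi$ be a centered dataset of $N_0$ points of norm $r_0$ in $\mathbb R^d$ with $J_g>1$, and let $\varepsilon\in(0,1)$. For all large $L$ there is a centered dataset of $N_L$ distinct points of norm $r_L$ in $\mathbb R^{D_L}$, with*
$$D_L\le(1+\varepsilon)dL+o(L),\qquad \log N_L\le L\log N_0+o(L),\qquad r_L^2\ge e^{-2\varepsilon}r_0^2L-o(L),$$
*whose only fixed point is the origin for every $J\in(0,1]$.*

The value $1$ is only a choice of scale, since multiplying the data by $a$ divides all thresholds by $a^2$.

Informally, the construction puts copies of $\xi$ on a ring and gives the whole ring a random offset. The amplitude of a copy grows slowly with its position. A nonzero field can then lower the potential by sliding forward, so it cannot be a fixed point. The amplitude has to be reset somewhere on the ring, and sliding has a cost there. We place the reset inside a long stretch of empty or nearly Gaussian blocks, where (3) forces the field to be so small that the cost is negligible. The full proof is in supplemental section A.2.

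## 4 Consequences for the generative dynamics

Let $R=r^2/\lambda_1$ be the effective rank of the data. In the two-phase picture of Raya and Ambrogioni, the origin is the only fixed point until it turns unstable, that is, $J_b=J_c$. Lemma 1 shows that this requires $R\le\min\{D,2\log N\}$. Theorem 2(b) shows that the requirement is asymptotically sharp. For $R>2\log N$, the transition must be discontinuous.

**Proposition 4.** *For a centered normalized dataset, the denoised estimate $m=\nabla\Lambda(h)$ at any nonzero fixed point satisfies*
$$\frac{|m|}{r}\ge\frac{\log(J_c/J)}{Jr^2}.$$
*In particular, for isotropic data with $N\le D^p$ and $p$ fixed, all nonzero fixed points with $J\le K/r^2$ have $|m|/r\ge\frac1{2p}-o(1)$ as $D\to\infty$.*

Standard information inequalities connect the thresholds to the trajectories. Let $Q=r^{-2}\,\mathbb E\big|\mathbb E[Y_0\mid Y_s]\big|^2$. This is the mean normalized overlap of two samples generated independently from a common state with law $p(\cdot,s)$.

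**Proposition 5.** *For a centered normalized dataset,*
$$1-\frac{4\log N}{Jr^2}\le Q\le\frac J{J_b}.$$

The overlap is thus small while $J\ll J_b$, and at the central instability it is at least $1-4\log N/R$. When $R\gg\log N$, the sample has essentially been selected while the origin is still stable. Both propositions are proved in supplemental section A.4.

## 5 Related work

**Symmetry breaking and speciation.** The closest result is that of Raya and Ambrogioni (2023, Section 3.2), which reads $J_c\le D/r^2$ in our variables. Ambrogioni (2023) developed its mean-field interpretation. The top-eigenvalue criterion appears in Biroli et al. (2024) and, for clustering, in Rose et al. (1990). Bozorgnia (2026) states it for centered normalized data, and proves a sharp diameter criterion for unimodality. That criterion limits how early new modes can appear, whereas Theorem 2 concerns how late. Causin and Marta (2026) show by a local analysis that generic bifurcations are folds. Garnier-Brun et al. (2026) stress the difference between the loss of convexity of the central basin and the birth of distant stationary points. Li and Chen (2024) and Achilli et al. (2026) study commitment to prescribed classes. To our knowledge, the extremal birth threshold had not been determined.

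**Mean-field models and associative memory.** Equation (3) is also the fixed-point equation of a modern Hopfield network at inverse temperature $J$ (Ramsauer et al., 2021). With $J$ replaced by $\theta^2/(1-\theta^2)$, it describes the critical points of $p(\cdot,s)$. Theorem 2 applies to both. Earlier analyses treat symmetric patterns (Koulischer et al., 2023), random patterns (Lucibello and Mézard, 2024) and the stability and bifurcation of equilibria (Schimmenti and Ciarchi, 2026). The behavior in (5) is familiar from the mean-field Potts model (see Biskup and Chayes, 2003). The $2\log N$ in Lemma 1 is the usual sub-Gaussian tail bound applied to a single atom.

**Spatial coupling.** Theorem 3 is inspired by threshold saturation in coding theory (Kudekar et al., 2011) and in chains of Curie–Weiss models (Hassani et al., 2012). The idea of excluding a fixed point by shifting its profile comes from Yedla et al. (2014). Those arguments use monotone recursions and pinned boundaries. Here (3) has no order structure, and the coupled system must again come from a centered normalized dataset. We handle these constraints with the random offset and the nearly Gaussian stretch. To keep the dimension low, we borrow Nyquist pulses with a small excess bandwidth from digital communications.

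## 6 Discussion and conclusions

The single-fixed-point phase of a diffusion model on centered normalized data can last until $Jr^2\approx\min\{D,2\log N\}$, and no longer. Unless the dataset is exponentially large in the dimension, the limit is set by the number of points.

The lower bound is asymptotic, and its datasets are specially designed, so it makes no claim about typical data. All results concern the exact score of the empirical distribution. A trained network may smooth away the early minima, and it remains open which of them survive learning.

## Broader Impact

This work is theoretical. It indicates that a late starting time for a sampler, if chosen from the covariance spectrum alone, can skip the period in which samples are selected.

# Supplementary Material

**Outline**

- Section A.1: the universal bound (Lemma 1 and Theorem 2(a))
- Section A.2: removing the non-central fixed points (Theorem 3)
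- Section A.3: extremal datasets (Theorem 2(b))
- Section A.4: Propositions 4 and 5, and the cross-polytope

## A Mathematical derivations

### A.1 The universal bound

Since $V_J(0)=0$, the origin is a global minimum exactly when $J\sigma^2\le1$. Hence $J_g=1/\sigma^2$. The bound $\Lambda(h)\le r|h|$ makes $V_J$ coercive. For every $J>J_g$ it therefore has a global minimizer, which is a nonzero solution of (3). This gives $J_b\le J_g$.

For a unit vector $e$, convexity and $\Lambda\ge0$ give
$$|h|\;e\cdot\nabla\Lambda(h)\le\Lambda(h+|h|e)-\Lambda(h)\le2\sigma^2|h|^2.$$
Thus
$$|\nabla\Lambda(h)|\le2\sigma^2|h|. \tag{6}$$
A nonzero solution of (3) then requires $2J\sigma^2\ge1$, so $J_b\ge J_g/2$.

Letting $h\to0$ along a top eigenvector gives $\sigma^2\ge\lambda_1$. Also $\lambda_1\ge r^2/D$, because the covariance has trace $r^2$. Finally, $\Lambda(h)\ge h\cdot y_1-\log N$, so
$$V_J(Jy_1)\le\log N-\tfrac12Jr^2.$$
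This is negative for $J>2\log N/r^2$. Lemma 1 and Theorem 2(a) follow. ∎

### A.2 Removing the non-central fixed points

In this section, $\sigma^2<1$ is the sub-Gaussian constant of $\xi$, and implied constants depend only on $\xi$ and $\varepsilon$. The letters $s,t$ denote positions on the ring $\mathbb R/L\mathbb Z$, and $\operatorname{dist}$ is the distance on that ring.

We first build a dataset $Y$, not yet normalized, for which (3) has only the zero solution when $J\le1$. We normalize it in the last step.

#### A.2.1 A nearly Gaussian block

Fix $v\in(\sigma^2,1)$. Let $\zeta\in\mathbb R^d$ have independent coordinates, each equal to $\sqrt{v/n}$ times a sum of $n$ independent uniform signs. This is a centered list of $2^{nd}$ points, with $|\zeta|^2\le nd$ and
$$\Lambda_\zeta(g)=n\sum_{i=1}^d\log\cosh\big(g_i\sqrt{v/n}\big).$$
We claim that, for $n$ large enough,
$$|\nabla\Lambda_\zeta(g)|\le v|g|\quad\text{and}\quad\Lambda_\zeta(g)\ge\Lambda_\xi(g)\qquad\text{for all }g\in\mathbb R^d. \tag{7}$$

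The first inequality follows from $|\tanh x|\le|x|$. For the second, put $g_0=2r_0/\sigma^2$. From $\log\cosh x\ge x^2/2-x^4/12$ we obtain, for large $n$ and $|g|\le g_0$,
$$\Lambda_\zeta(g)\ge\frac v2|g|^2-\frac{|g|^4}{12n}\ge\frac{\sigma^2}2|g|^2\ge\Lambda_\xi(g).$$
In particular, $\Lambda_\zeta(g)\ge r_0|g|$ when $|g|=g_0$. Convexity and $\Lambda_\zeta(0)=0$ extend this to $|g|\ge g_0$. Since $r_0|g|\ge\Lambda_\xi(g)$, the claim follows. We fix such an $n$.

#### A.2.2 Localized pulses on a ring

**Lemma 6.** *For large $L$ there are a real Euclidean space $E$ with $\dim E\le(1+\varepsilon)L+1$, a group of orthogonal maps $(U_s)_{s\in\mathbb R/L\mathbb Z}$ of $E$, and a unit vector $e_0$, such that the vectors $e_s=U_se_0$ satisfy:*

1. *for every $s$, the vectors $e_s,e_{s+1},\dots,e_{s+L-1}$ are orthonormal;*
2. *$|e_s\cdot e_t|\le\big(4\varepsilon\operatorname{dist}(s,t)^2\big)^{-1}$;*
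3. *$\|U_s-I\|\le2\pi|s|$.*

*Proof.* Choose an integer $L'\equiv L\pmod 2$ with $\varepsilon L\le L'\le\varepsilon L+2\le L$. Define, by continuity where needed, the de la Vallée Poussin kernel
$$k(s)=\frac{\sin(\pi s)}{L\sin(\pi s/L)}\cdot\frac{\sin(\pi L's/L)}{L'\sin(\pi s/L)}.$$
The first factor is the average of $e^{2\pi ifs/L}$ over $f=-\frac{L-1}2,\dots,\frac{L-1}2$ in unit steps. The second is the average over $f=-\frac{L'-1}2,\dots,\frac{L'-1}2$. By the parity condition, the product has integer frequencies:
$$k(s)=\sum_{|f|\le F}\omega_fe^{2\pi ifs/L},\qquad F=\frac{L+L'}2-1<L,$$
where $\omega_f=\omega_{-f}\ge0$ and $\sum_f\omega_f=1$.

Let $E=\{(z_f)_{|f|\le F}\in\mathbb C^{2F+1}:z_{-f}=\bar z_f\}$, which has real dimension $L+L'-1$. Set $(U_sz)_f=e^{2\pi ifs/L}z_f$ and $e_0=(\sqrt{\omega_f})_f$. Then $e_s\cdot e_t=k(s-t)$.

Property 1 holds because $k$ vanishes at $1,\dots,L-1$. Property 2 follows from $|\sin(\pi s/L)|\ge2|s|/L$ for $|s|\le L/2$. Property 3 follows from $F<L$. ∎

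For each integer $j\ge0$, a coset $\varphi+\mathbb Z$ on the ring has at most two points whose distance from $s$ lies in $[j,j+1)$. Using $|e_s\cdot e_t|\le1$ for $j=0$ and property 2 otherwise, we get, for all $s$ and $\varphi$,
$$\sum_{t\in\varphi+\mathbb Z}\operatorname{dist}(s,t)\,|e_s\cdot e_t|\le A_L:=2+\frac{1+\log L}{2\varepsilon}. \tag{8}$$

#### A.2.3 The coupled dataset

Set
$$\ell=\lceil L^{2/3}\rceil,\qquad\tau=L^{-2},\qquad c=\varepsilon/L,\qquad a(s)=e^{c(s-L)}\quad(0\le s\le L).$$
Note that $e^{-\varepsilon}\le a\le1$. Let $S=\tau\mathbb Z/L\mathbb Z$, with representatives in $[0,L)$. Take independent blocks $\xi_s\in\mathbb R^d$, $s\in S$, distributed as
$$\xi_s\sim\begin{cases}0,&0\le s<\ell,\\ a(s)\,\xi,&\ell\le s<L-\ell,\\ a(s)\min\{1,L-s\}\,\zeta,&L-\ell\le s<L.\end{cases}$$
Write $\Lambda_s=\Lambda_{\xi_s}$, and call $W=S\cap[L-1,L)$ the reset window.

For all $s\in S$ and $g\in\mathbb R^d$,
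$$\Lambda_{s+\tau}(g)\ge\Lambda_s(e^{c\tau}g)-\tau|g|^2\,\mathbf 1_W(s). \tag{9}$$
To see this, use $e^{c\tau}a(s)=a(s+\tau)$ and consider three cases.

- If $s<\ell$, the right-hand side is zero and the left-hand side is nonnegative.
- If $\ell\le s<L-1$, the two sides are equal, except when $s+\tau=L-\ell$. In that case (9) is the second inequality of (7).
- If $s\in W$, put $b=L-s\in[\tau,1]$ and $g'=a(s+\tau)g$. Then $\Lambda_s(e^{c\tau}g)=\Lambda_\zeta(bg')$ and $\Lambda_{s+\tau}(g)=\Lambda_\zeta((b-\tau)g')$, also when $s+\tau=L\equiv0$. By (7), these differ by at most $\tau v|g'|^2\le\tau|g|^2$.

Now let the offset $\varphi$ be uniform on $\tau\mathbb Z/\mathbb Z=\{0,\tau,\dots,1-\tau\}$ and independent of the blocks. The sets $S_\varphi=\{\varphi,\varphi+1,\dots,\varphi+L-1\}$ partition $S$. Define
$$Y=\sum_{s\in S_\varphi}e_s\otimes\xi_s\in E\otimes\mathbb R^d.$$
Every $S_\varphi$ contains $\ell$ empty blocks, $L-2\ell$ scaled copies of $\xi$ and $\ell$ scaled copies of $\zeta$. Hence $Y$ is uniform on a centered list of length
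$$L^2\,N_0^{L-2\ell}\,2^{nd\ell}. \tag{10}$$

#### A.2.4 The fixed-point equation

Let $0<J\le1$ and suppose that $h=J\nabla\Lambda_Y(h)$. We will show that $h=0$ once $L$ exceeds a bound depending only on $\xi$ and $\varepsilon$.

For $z\in E\otimes\mathbb R^d$, define $Bz:S\to\mathbb R^d$ by $(Bz)(s)\cdot y=z\cdot(e_s\otimes y)$ for all $y\in\mathbb R^d$. Put
$$g=Bh,\qquad m(s)=\nabla\Lambda_s(g(s)),\qquad\Phi(\varphi)=\sum_{s\in S_\varphi}\Lambda_s(g(s)),\qquad w(\varphi)=\frac{e^{\Phi(\varphi)}}{\sum_{\varphi'}e^{\Phi(\varphi')}}.$$
Extend $w$ to $S$ by $w(s)=w(\varphi)$ for $s\in S_\varphi$. Equip the functions $S\to\mathbb R^d$ with the inner product
$$\langle f,f'\rangle=\sum_{s\in S}w(s)\,f(s)\cdot f'(s)$$
and the corresponding norm $\|\cdot\|$. Bessel's inequality on each $S_\varphi$, together with $\sum_\varphi w(\varphi)=1$, gives $\|Bz\|\le|z|$.

Differentiating $\Lambda_Y(h)=\log\big(\tau\sum_\varphi e^{\Phi(\varphi)}\big)$ yields
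$$\nabla\Lambda_Y(h)=\sum_{s\in S}w(s)\,e_s\otimes m(s)=B^*m.$$
With $P=BB^*$, the fixed-point equation therefore gives
$$h=JB^*m,\qquad g=JPm. \tag{11}$$
Here $\|P\|\le1$ and $(Pf)(s)=\sum_tw(t)\,(e_s\cdot e_t)\,f(t)$.

#### A.2.5 The field is small in the reset window

Define the cutoff
$$\chi(s)=\min\Big\{1,\frac{\operatorname{dist}(s,[\ell,L-\ell])}{\ell-1}\Big\}.$$
It equals $1$ on $W$ and has Lipschitz constant $1/(\ell-1)$.

Wherever $\chi\ne0$, the block is $\zeta$ times a factor in $[0,1]$. By (7), $\|\chi m\|\le v\|\chi g\|$. By (6) and (7), $|m(s)|\le2|g(s)|$ at every position, so $\|m\|\le2|h|$.

The commutator $\chi P-P\chi$ has kernel $(\chi(s)-\chi(t))\,e_s\cdot e_t$ with respect to $w$. The absolute value of this kernel is symmetric, so Schur's test and (8) give
$$\|\chi P-P\chi\|\le\max_s\sum_\varphi w(\varphi)\sum_{t\in S_\varphi}\frac{\operatorname{dist}(s,t)}{\ell-1}\,|e_s\cdot e_t|\le\frac{A_L}{\ell-1}.$$
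By (11), $\chi g=JP(\chi m)+J(\chi P-P\chi)m$. Since $J\le1$,
$$\|\chi g\|\le v\|\chi g\|+\frac{2A_L}{\ell-1}|h|.$$
As $v<1$, we conclude that
$$\sum_{s\in W}w(s)|g(s)|^2\le\delta_L^2|h|^2,\qquad\delta_L=\frac{2A_L}{(1-v)(\ell-1)}=O(L^{-2/3}\log L). \tag{12}$$

#### A.2.6 Sliding the field

The map $\varphi\mapsto\varphi+\tau$ permutes the offsets. By Jensen's inequality,
$$\Delta:=\sum_\varphi w(\varphi)\big[\Phi(\varphi+\tau)-\Phi(\varphi)\big]\le\log\sum_\varphi w(\varphi)\,e^{\Phi(\varphi+\tau)-\Phi(\varphi)}=0. \tag{13}$$

We now bound $\Delta$ from below. On the ring, $S_{\varphi+\tau}=S_\varphi+\tau$. Applying (9) and then the convexity of $\Lambda_s$ at $g(s)$ gives
$$\begin{aligned}\Delta&=\sum_{s\in S}w(s)\big[\Lambda_{s+\tau}(g(s+\tau))-\Lambda_s(g(s))\big]\\&\ge\sum_{s\in S}w(s)\,m(s)\cdot\big(e^{c\tau}g(s+\tau)-g(s)\big)-\tau\sum_{s\in W}w(s)|g(s+\tau)|^2.\end{aligned} \tag{14}$$

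Let $h'=(U_{-\tau}\otimes I)h$, so that $g(s+\tau)=(Bh')(s)$. We have $|h'|=|h|$ and $|h'-h|\le2\pi\tau|h|$, and hence $h\cdot h'\ge(1-2\pi^2\tau^2)|h|^2$. By (11), the first sum in the second line of (14) equals
$$\big\langle m,B(e^{c\tau}h'-h)\big\rangle=\frac1J\,h\cdot(e^{c\tau}h'-h)\ge\frac{c\tau-4\pi^2\tau^2}{J}\,|h|^2\ge\frac{c\tau}2|h|^2,$$
provided $L\ge8\pi^2/\varepsilon$.

For the second sum, note that $|g(s+\tau)-g(s)|\le|h'-h|\le2\pi\tau|h|$. Also $\sum_{s\in W}w(s)=1$, because $W$ meets each $S_\varphi$ once. By (12),
$$\sum_{s\in W}w(s)|g(s+\tau)|^2\le\big(2\delta_L^2+8\pi^2\tau^2\big)|h|^2.$$

Combining these two estimates with (13) and (14) gives
$$0\ge\tau|h|^2\Big(\frac{\varepsilon}{2L}-2\delta_L^2-\frac{8\pi^2}{L^4}\Big).$$
Since $\delta_L^2=O(L^{-4/3}\log^2L)=o(1/L)$, the bracket is positive for large $L$. It does not depend on $h$ or $J$. Therefore $h=0$.

#### A.2.7 Normalization

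By orthonormality, $|Y|^2=\sum_{s\in S_\varphi}|\xi_s|^2$. The copies of $\xi$ contribute exactly $e^{2c\varphi}R_0$, where
$$R_0=r_0^2\sum_{j=\ell}^{L-\ell-1}a(j)^2\in\big[e^{-2\varepsilon}r_0^2(L-2\ell),\ r_0^2L\big].$$
The copies of $\zeta$ contribute at most $nd\ell$. Since $(e^{2c}-1)R_0=O(1)$, every entry $y_i$ of the list satisfies $R_0\le|y_i|^2\le R_0+O(\ell)$.

Put $r_L^2=1+\max_i|y_i|^2$, and choose an integer $\kappa=O(\ell)$ larger than every $r_L^2-|y_i|^2$. Choose pairwise non-parallel vectors $z_i\in\mathbb R^2$, one for each entry, with
$$|z_i|^2=\frac{r_L^2-|y_i|^2}{\kappa}\in(0,1).$$
Replace $y_i$ by the $2^\kappa$ points $(y_i,\pm z_i,\dots,\pm z_i)$. The new dataset is centered, its points are distinct, and all of them have norm $r_L$.

Let $(h,h_1,\dots,h_\kappa)$ be a fixed point of the new dataset with $J\le1$. Summing over the signs in (3) gives
$$h_j=J\sum_i\nu_i\,z_i\tanh(z_i\cdot h_j),$$
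where $\nu$ is the law of the index $i$ under the exponentially tilted measure. Thus $|h_j|\le\max_i|z_i|^2\,|h_j|$, which forces $h_j=0$ for every $j$. The remaining equation is then $h=J\nabla\Lambda_Y(h)$, so $h=0$.

The dimension is $d\dim E+2\kappa\le(1+\varepsilon)dL+O(\ell)$. By (10), $\log N_L\le L\log N_0+O(\ell)$. Finally, $r_L^2\ge R_0\ge e^{-2\varepsilon}r_0^2L-O(\ell)$. This proves Theorem 3. ∎

### A.3 Extremal datasets

The input for Theorem 3 comes from a routine random coding argument.

**Lemma 7.** *For every $\varepsilon\in(0,1)$ and all large $d$, there is a centered list of at most $e^{(1+\varepsilon)d/2}$ points of $\{\pm1\}^d$ with $\sigma^2\le1+\varepsilon$.*

*Proof.* Choose $\alpha\in(0,1)$ with $(e^{\alpha+\alpha^2}-1)/\alpha\le1+\varepsilon$. This implies $\alpha\le\varepsilon$. Put $\eta=\alpha^2/4$.

Draw $M=\lceil d^2e^{d/2}\rceil$ independent uniform points $z_i\in\{\pm1\}^d$, and take the list $(\pm z_i)_i$. It is centered, has the required size for large $d$, and satisfies
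$$Z(g):=e^{\Lambda(g)}=\frac1M\sum_i\cosh(g\cdot z_i).$$
For fixed $g$, the variables $e^{-|g|^2/2}\cosh(g\cdot z_i)$ have mean at most $1$. They lie in $[0,e^{d/2}]$, because $\sqrt d\,|g|\le(d+|g|^2)/2$. The multiplicative Chernoff bound gives
$$\mathbb P\big(Z(g)>(1+\eta)e^{|g|^2/2}\big)\le\exp\big(-\eta^2Me^{-d/2}/3\big)\le e^{-\eta^2d^2/3}.$$

The ball of radius $2\sqrt d$ contains an $(\eta/\sqrt d)$-net of at most $(1+4d/\eta)^d=e^{o(d^2)}$ points. For large $d$, some outcome therefore has $\Lambda(g)\le|g|^2/2+\eta$ on the whole net. Fix that outcome. The function $\Lambda(g)-|g|^2/2$ is $3\sqrt d$-Lipschitz on the ball. Outside the ball it is nonpositive, since $\Lambda(g)\le\sqrt d\,|g|$. Hence
$$\Lambda(g)\le\tfrac12|g|^2+\alpha^2\qquad\text{for all }g.$$

If $|g|^2\ge2\alpha$, the right-hand side is at most $(1+\alpha)|g|^2/2$. For smaller $g$, the power series of $\cosh$ shows that $(Z(g)-1)/|g|^2$ is nondecreasing along rays from the origin. Comparing with the point of the same ray at which $|g|^2=2\alpha$ gives
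$$\Lambda(g)\le Z(g)-1\le\frac{|g|^2}{2\alpha}\big(e^{\alpha+\alpha^2}-1\big)\le\frac{1+\varepsilon}2|g|^2.\qquad∎$$

*Proof of Theorem 2(b).* Fix $\varepsilon\in(0,1)$ so small that
$$\frac{e^{-2\varepsilon}}{(1+\varepsilon)(1+2\varepsilon)^2}>1-\delta.$$
Fix $d$ and a list as in Lemma 7, and let $\xi$ be that list divided by $\sqrt{1+2\varepsilon}$. Then $\xi$ has $J_g>1$, $r_0^2=d/(1+2\varepsilon)$ and $2\log N_0\le(1+\varepsilon)d$.

Apply Theorem 3 with $L=\lfloor K/((1+2\varepsilon)d)\rfloor$. Then append one independent coordinate, uniform on $\{\pm b\}$, with $b^2=1+\varepsilon$. Both the dimension and twice the logarithm of the number of points are at most
$$(1+\varepsilon)dL+o(L)\le K$$
for large $K$. So the dataset has at most $N$ points, and it embeds in $\mathbb R^D$ by adding zero coordinates, which creates no fixed points.

Equation (3) splits between the two factors. For $J\le1$, the first factor has only the zero solution. The second obeys the Curie–Weiss equation $h=Jb\tanh(bh)$. This has only the zero solution for $J\le b^{-2}$, and a supercritical pitchfork at $J=b^{-2}<1$. Thus $J_b=b^{-2}$. Since $\lambda_1\ge b^2$, Lemma 1 gives $J_b=J_g=J_c$. Moreover, for large $K$,
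$$J_b\,(r_L^2+b^2)\ge\frac{e^{-2\varepsilon}K}{(1+\varepsilon)(1+2\varepsilon)^2}-o(K)\ge(1-\delta)K.$$
Rescaling the data to norm $r$ preserves the product of each threshold with the squared norm. ∎

### A.4 Jumps, overlaps and the cross-polytope

*Proof of Proposition 4.* Let $h\ne0$ solve (3), and put $X=h\cdot Y$. We have $\mathbb EX=0$, $\mathbb Ee^X\ge1$ and $0\le X(e^X-1)\le X^2e^{|X|}$. Therefore
$$\frac{|h|^2}J=h\cdot\nabla\Lambda(h)=\frac{\mathbb E[X(e^X-1)]}{\mathbb Ee^X}\le\lambda_1|h|^2e^{r|h|}.$$
Thus $r|h|\ge\log(J_c/J)$, and $|h|=J|m|$ gives the first claim.

For isotropic data, $J_cr^2=D$. The function $x\mapsto\log(D/x)/x$ decreases on $(0,D]$, and $Jr^2\le2p\log D$. This gives the second claim. ∎

*Proof of Proposition 5.* Let $\gamma=\theta^2/(1-\theta^2)$ be the signal-to-noise ratio, so that $J/2\le\gamma\le J$. Let $I(\gamma)$ be the mutual information between $Y_0$ and $Y_s$. The minimum mean-square error is $\operatorname{mmse}(\gamma)=r^2(1-Q)$, and it is nonincreasing in $\gamma$. Guo et al. (2005) proved that $I(\gamma)=\frac12\int_0^\gamma\operatorname{mmse}$. Hence
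$$\tfrac12\gamma r^2(1-Q)\le I(\gamma)\le\min\big\{\log N,\tfrac12\gamma r^2\big\},$$
which gives the lower bound on $Q$.

Let $\mu$ be the law of $Y$. For any law $\nu$ with mean $m$, the Gibbs variational inequality gives
$$\mathrm{KL}(\nu\|\mu)\ge\sup_h\big(h\cdot m-\Lambda(h)\big)\ge\frac{|m|^2}{2\sigma^2}.$$
Apply this to the posterior of $Y_0$ and average. The result is $r^2Q\le2\sigma^2I(\gamma)\le\sigma^2\gamma r^2$, so $Q\le J/J_g\le J/J_b$. ∎

*Proof of (5).* Equation (4) gave $J_b\le(1+o(1))\log D$. By Lemma 1, $J_g\le2J_b$. It therefore suffices to show that $J_g\ge J:=2(1-\delta)\log D$ for each fixed $\delta\in(0,1)$ and large $D$.

Write $x=|h|$. Since $\sum_ih_i^{2j}\le x^{2j}$ for $j\ge1$,
$$e^{\Lambda(h)}=\frac1D\sum_i\cosh h_i\le1+\frac{\cosh x-1}D.$$
If $x\le J/2$, then $\cosh x-1\le\frac12x^2e^x\le\frac12x^2D^{1-\delta}$. For large $D$ this gives $\Lambda(h)\le x^2/(2J)$.

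If $x\ge J/2$, then $x\le J/2+x^2/(2J)$ gives
$$e^{\Lambda(h)}\le1+D^{-\delta}e^{x^2/(2J)}\le e^{x^2/(2J)}.$$
The last step holds for large $D$ because $e^{x^2/(2J)}\ge e^{J/8}\ge2$ and $D^{-\delta}\le\frac12$.

In both cases $V_J(h)\ge0$, so $J_g\ge J$. ∎
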